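# Slow Entropy Annealing Can Make Constant-Step Softmax Policy Gradient Choose the Wrong Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic softmax policy gradient (PG) finds the better of two arms under any constant step-size, and the bias of the entropy-regularized optimum vanishes with the temperature. We show that these two facts do not combine. We study the update of Lu et al. (importance-sampled rewards, exact entropy gradient, no baseline) on two-armed bandits with rewards in $[0,1]$ and positive means. For a constant step-size $\eta\le 1/2$ and temperatures $\tau_t\sim\ell/\log t$, we give each arm an explicit score. Whenever the scores differ, the policy converges in probability to the arm with the higher score. For every such $\eta$, there is a fixed bandit on which the limit is optimal for $\ell$ below a critical value and suboptimal for $\ell$ above it. We also prove last-iterate lower bounds for exponentially decreasing step-sizes that start in $[1/20,1/2]$. With temperature $0$ or $\Theta(\epsilon)$, worst-case error $\epsilon$ requires $\exp(\Omega(1/\epsilon))$ iterations. For every $\gamma>0$, the multi-stage algorithm of Lu et al. converges more slowly than $T^{-\gamma}$ on some fixed bandit.

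**Keywords:** Policy Gradient, Entropy Regularization, Lower Bounds

## 1. Introduction

Lu, Aghaei, Raj and Vaswani [8] ask whether softmax PG can be tuned without knowing the reward gap or the optimal action. Their stochastic methods start from a step-size of constant order, decrease it exponentially [7], and may add an entropy bonus with a small or decreasing temperature. They prove $\tilde{\mathcal O}(\epsilon^{-3})$ iteration bounds that treat certain minimum action probabilities as constants, and leave the control of these probabilities open. A later version [9] also relies on additional assumptions.

There are reasons to expect more. Without entropy, Mei et al. [11] prove almost sure convergence to the best arm for every constant step-size, when the means are distinct. The regularized optimum has bias $\mathcal O(\tau)$ [8, Lemma 11]. Finally, in simulated annealing, sufficiently slow logarithmic cooling guarantees convergence to a global optimum [4]. This suggests that slow cooling is always safe. We prove that it is not, already with two arms.

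**Contribution 1:** In Section 3, we determine which of two arms is selected by constant-step PG ($\eta\le1/2$) under logarithmic cooling, apart from ties in an explicit score. For example, let $\eta=2/5$, and let the arms pay $\mathrm{Bernoulli}(0.5)$ and a sure $0.49$. Without entropy, the policy converges to the first arm. With $\tau_t=1/\log t$ for large $t$, it converges in probability to the second, and the expected regret is linear.

**Contribution 2:** We find the worst-case size of this effect. As $\eta\to0$, the largest gap that can be lost in the slow-cooling limit is $(c_\star+o(1))\eta$, where $c_\star=(223-70\sqrt{10})/27$.

**Contribution 3:** In Section 4, we give last-iterate lower bounds for the exponential step-sizes of [8]. Their method with temperature $\Theta(\epsilon)$ has worst-case complexity $\exp(\Theta(1/\epsilon))$ on two-armed bandits. Their multi-stage method has no polynomial rate whose exponent holds for all instances, even with deterministic rewards and instance-dependent constants.

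The closest lower bounds concern PG without entropy. Baudry et al. [1] show that a constant step-size above a threshold of the order of the gap can cause polynomial regret. Lattimore [6] obtains linear regret for a diffusion model, with a number of arms that grows with the horizon. By [11], such failures are temporary on any fixed bandit with distinct means. The failure in Section 3 is permanent, and an arbitrarily small entropy bonus causes it.

## 2. Problem Formulation and Background

Arm $a\in\{1,2\}$ pays independent copies of $R_a\in[0,1]$, with mean $r_a$ and second moment $m_a$. We write $\bar a$ for the other arm, and assume that $r_1>r_2>0$. The gap is $\Delta:=r_1-r_2$. The policy is $\pi_t=\mathrm{softmax}(\theta_t)$, and its *error* is $\Delta\,\mathbb E[\pi_t(2)]$. Unless stated otherwise, $\theta_0=0$. All temperatures lie in $[0,1]$.

At iteration $t$, the learner samples $a_t\sim\pi_t$ and forms $\hat r_t(a)=\mathbb 1\{a_t=a\}R_{a}/\pi_t(a)$.

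**Update 1** *(Stochastic Softmax PG with Entropy [8, Update 4])*
$$\theta_{t+1}=\theta_t+\eta_t\,(\mathrm{diag}(\pi_t)-\pi_t\pi_t^\top)(\hat r_t-\tau_t\log\pi_t).$$

The bandit setting of [8] allows random rewards. Its entropy sections are written for deterministic ones, but their proofs use only that the gradient estimator is unbiased and has bounded variance. We use one family of instances of each kind:

- $\mathsf{Risky}(\Delta)$: $R_1\sim\mathrm{Bernoulli}(1/2)$ and $R_2\equiv1/2-\Delta$.
- $\mathsf{Sure}(\Delta)$: $R_1\equiv1/2$ and $R_2\equiv1/2-\Delta$.

Let $x_t:=\theta_t(1)-\theta_t(2)$ and $h_t:=2\eta_t$. At a point $x$, put $p:=1/(1+e^{-x})$ and $q:=1-p$. Dropping time indices, the increment of $x$ is
$$\xi=\begin{cases}\ \ \,hq\,(R_1-\tau px)&\text{with probability }p,\\ -hp\,(R_2+\tau qx)&\text{with probability }q.\end{cases}\tag{1}$$
Exchanging the arms replaces $x$ by $-x$.

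## 3. Stochastic Policy Gradient With Constant Step-Sizes

Fix $\eta_t=\eta\in(0,1/2]$ and $h=2\eta$. For $\ell\in(0,\infty]$, define the *score* $\Gamma_a(\ell)$ of arm $a$ by
$$g_a(k):=r_a-\mathbb E\int_0^{R_{\bar a}}e^{-hks}\,ds,\qquad \Gamma_a(\ell):=\int_{-\infty}^1\min\{\ell,\ g_a(k)_+\}\,dk.\tag{2}$$
The function $g_a$ has a positive continuous derivative, is below $1$, and tends to $-\infty$ as $k\to-\infty$. Hence the score is finite, and constant for $\ell\ge1$. The following theorem is proved in Appendix B.2.

**Theorem 1** *Consider Update 1 on a two-armed bandit with constant step-size $\eta\le1/2$.*

*(a) If $\limsup_t\tau_t\log t<\Delta$, then $\pi_t(1)\to1$ almost surely.*

*(b) Suppose $\tau_t\log t\to\ell\in(0,\infty]$. If $\ell=\infty$, suppose also that $\tau_t$ is non-increasing, $\tau_t\to0$ and $\tau_{\lceil t/2\rceil}/\tau_t\to1$. If $\Gamma_a(\ell)>\Gamma_{\bar a}(\ell)$, then $\pi_t(a)\to1$ in probability.*

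*(c) For a fixed temperature $\tau$, if $\Gamma_a(\infty)>\Gamma_{\bar a}(\infty)$, then $\lim_{\tau\to0}\liminf_{t\to\infty}\mathbb E[\pi_t(a)]=1$.*

Informally, the entropy term keeps returning $x_t$ to the origin. An excursion that favors arm $a$ then lasts about $\exp(\Gamma_a/\tau)$ iterations on average. Its depth is driven by the noise of the *other* arm, and it slows down exponentially with depth. A risky arm therefore lengthens the excursions that favor its competitor. The next result, proved in Appendix B.3, shows that this can outweigh the gap.

**Corollary 2** *Let $0<\eta\le1/2$ and $0<\Delta\le\eta/40$. On $\mathsf{Risky}(\Delta)$, there is $\ell_\star\in(0,\infty)$ such that, for the schedules of Theorem 1(b),*
$$\pi_t(1)\to\begin{cases}1&\text{if }\ell<\ell_\star,\\0&\text{if }\ell_\star<\ell\le\infty,\end{cases}\qquad\text{in probability.}$$
*For fixed temperatures, $\lim_{\tau\to0}\limsup_{t\to\infty}\mathbb E[\pi_t(1)]=0$.*

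Thus the guarantee of [11] is discontinuous at $\tau=0$, and the threshold points in the opposite direction to Hajek's [4]. The proof also applies at the ends of stages when the temperature is halved in stages, the step-size is constant, and stage $i$ lasts at least $e^{4/\tau_i}$ iterations. So the step-size decay cannot simply be dropped from multi-stage methods. We quantify the worst case in the next theorem, proved in Appendix B.4.

**Theorem 3** *Let $\Delta_\star(\eta)$ be the supremum of the gaps of two-armed bandits with $\Gamma_2(\infty)\ge\Gamma_1(\infty)$. Then*
$$\lim_{\eta\to0}\frac{\Delta_\star(\eta)}{\eta}=c_\star=\frac{223-70\sqrt{10}}{27}\approx0.0608.$$
*The limit is the same if the inequality between the scores is required to be strict.*

That state-dependent noise can reorder metastable states is a classical idea in physics [5]. Fabbricatore and Palyulin [3] study noise-induced drift in a diffusion approximation of unregularized PG. Our results concern the discrete algorithm and use the full reward distributions. Earlier guarantees with entropy use exact gradients [10] or control the noise through the batch size [2].

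## 4. Stochastic Policy Gradient With Exponential Step-Sizes

We now run $T$ iterations with a fixed temperature $\tau$ and
$$\eta_t=\eta_0(\beta/T)^{t/T},\qquad \eta_0\in[1/20,1/2],\qquad\beta>0\text{ fixed}.\tag{3}$$
This covers the choices $2/5$, $1/18$ and $1/(5/2+5\tau(1+\log2))$ for $\eta_0$ in [8]. The following theorem is proved in Appendix C.2.

**Theorem 4** *There is an absolute constant $c>0$ such that the following holds for all large $T$. If $0\le\tau\log T\le c$ and $0<\Delta\le10^{-4}(1/\log T+\tau\log T)$, then Update 1 with (3) on $\mathsf{Risky}(\Delta)$ satisfies*
$$\Pr[\pi_T(1)\le T^{-1/2}]\ge c.$$
*Moreover, for every $\delta>0$, there are fixed $\Delta,\ell>0$ for which this probability is at least $1-\delta$ when $T=\lceil e^{\ell/\tau}\rceil$ and $\tau$ is small enough.*

In this range, the worst-case error is therefore
$$\Omega\!\left(\frac1{\log T}+\tau\log T\right).$$
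For $\tau=0$, error $\epsilon$ requires $\exp(\Omega(1/\epsilon))$ iterations. For $\tau=\Theta(\epsilon)$, the error is $\Omega(\sqrt\epsilon)$ for all large $T\le e^{c/\tau}$, so the same lower bound holds.

The latter bound is tight. The proof of [8, Theorem 5] gives error $\epsilon$ with $\tau=\Theta(\epsilon)$ and a horizon polynomial in $1/\epsilon$ and $1/\pi_{\min}$, where $\pi_{\min}$ bounds all action probabilities from below. Lemma 6(d) gives $\pi_{\min}\ge e^{-2/\tau}/2$. Hence that method has complexity $\exp(\Theta(1/\epsilon))$ on two-armed bandits. This does not contradict the conditional bound in [8]. It shows that no sharper Łojasiewicz inequality can turn it into an unconditional polynomial bound.

Next, we allow instance-dependent constants and restarts. Algorithm 3 of [8] uses temperature $\tau_i=2^{-i}\tau_0$ in stage $i$. It restarts (3) with $\beta=1$ for $T_i=\Theta(\tau_i^{-5}\log^2(1/\tau_i))$ iterations, where $T_i/T_{i-1}\to32$. We prove the following in Appendix C.3.

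**Theorem 5** *There is an absolute constant $\Delta_0>0$ with the following property. Fix $\Delta\in(0,\Delta_0]$ and either $\mathsf{Sure}(\Delta)$ or $\mathsf{Risky}(\Delta)$. If $\tau\log T\to0$, then Update 1 with (3) has final error at least*
$$T^{-2000\Delta-o(1)}$$
*from every initial point with $e^{|x_0|}\le3T/\log(T/\beta)$. The same bound holds at the ends of the stages of [8, Algorithm 3], with $T$ the total number of iterations.*

In particular, these methods do not have last-iterate error $\tilde{\mathcal O}(T^{-1/3})$ on every fixed instance. Theorem 5 is the counterpart of the polynomial lower bound in [1] for decaying step-sizes, entropy and restarts.

## 5. Discussion

For two arms and a constant step-size, removing the entropy slowly can leave a bias of the order of the step-size. Exponential decay from a constant initial step-size does not give polynomial worst-case guarantees at the temperatures prescribed in [8]. Our results concern the last iterate of Update 1, and the examples in Corollary 2 and Theorem 4 use a random reward. We leave open the case of tied scores, the selection rule for more arms, and estimators with a baseline.

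## References

[1] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

[2] Y. Ding, J. Zhang, and J. Lavaei. Beyond exact gradients: Convergence of stochastic soft-max policy gradient methods with entropy regularization. arXiv:2110.10117, 2021.

[3] R. Fabbricatore and V. V. Palyulin. Gradient dynamics in reinforcement learning. arXiv:2204.03973, 2022.

[4] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2), 1988.

[5] R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Physical Review A*, 12(2), 1975.

[6] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

[7] X. Li, Z. Zhuang, and F. Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. *ICML*, 2021.

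[8] M. Lu, M. Aghaei, A. Raj, and S. Vaswani. Practical principled policy optimization for finite MDPs. *OPT Workshop*, 2023.

[9] M. Lu, M. Aghaei, A. Raj, and S. Vaswani. Towards principled, practical policy gradient for bandits and tabular MDPs. *RLC*, 2024.

[10] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[11] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

# Supplementary Material

## Organization of the Appendix

Appendix A collects basic properties of (1). Appendices B and C prove the results of Sections 3 and 4. We use the standard tools of drift inequalities and monotone coupling. Exponential test functions of the logit difference also appear in [1, 6].

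## Appendix A. Basic Lemmas

Throughout, $h_t\in(0,1]$. Directly from (1), we have $|\xi|\le2$ and
$$\mathbb E\xi=hpq(r_1-r_2-\tau x),\qquad \mathbb E|\xi|\le hpq(2+\tau|x|),\tag{4}$$
$$\mathbb E\xi^2=h^2pq\,\big[q\,\mathbb E(R_1-\tau px)^2+p\,\mathbb E(R_2+\tau qx)^2\big].\tag{5}$$

**Lemma 6**

*(a) For fixed rewards, both maps $x\mapsto x+\xi$ in (1) are increasing, and the first lies above the second.*

*(b) Two copies of the chain can be coupled so that their order is preserved.*

*(c) $e^{|x_{t+1}|}\le e^{|x_t|}+2h_t$.*

*(d) If $x_0=0$ and $\tau_t>0$ is non-increasing, then $|x_t|\le2/\tau_t$.*

**Proof** (a) Each derivative has the form $1-hpqR-h\tau(pqx)'$. Since $(pqx)'=pq(1+(q-p)x)\le1/4$, it is at least $1/2$. The two maps differ by $h(qR_1+pR_2)\ge0$.

(b) Use common rewards, and a common uniform variable to select the arm. Since $p$ increases with $x$, the claim follows from (a).

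(c) By symmetry, let $x\ge0$. Then $-h\le x+\xi\le x+hq$. Now use $e^u\le1+2u$ on $[0,1]$ and $e^xq\le1$.

(d) At $x=2/\tau$, the first increment is $hq(R_1-2p)\le0$. By (a) and symmetry, a step at temperature $\tau$ preserves $[-2/\tau,2/\tau]$. These intervals grow with $t$. ∎

Define $e_k(u):=\int_0^ue^{ks}\,ds$.

**Lemma 7** *Suppose $F'=e^U$ on $[x-2,x+2]$, with $U$ Lipschitz. If $U'\le k$ almost everywhere there, then*
$$\mathbb EF(x+\xi)-F(x)\le e^{U(x)}\,\mathbb E e_k(\xi).$$
*If $U'\ge k$, the reverse inequality holds.*

**Proof** If $U'\le k$, then $U(x+s)-U(x)$ is at most $ks$ for $s>0$ and at least $ks$ for $s<0$. Exponentiate and integrate from $0$ to $\xi$. The other case is identical. ∎

## Appendix B. Constant Step-Size Proofs

Put $k_a(y):=g_a^{-1}(\min\{y,g_a(1)\})$. This function is continuous, non-decreasing and at most $1$. By Fubini's theorem,
$$J_a(\ell):=\int_0^\ell k_a(y)\,dy=\ell-\Gamma_a(\ell)\qquad(\ell<\infty).\tag{6}$$

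We need one expansion. Let $x\ge0$, let the temperature be $\tau'$, and let $k$ and $\tau'x$ range over bounded sets. The first branch of (1) contributes $hq(r_1-\tau'x)+\mathcal O(q^2)$ to $\mathbb Ee_k(\xi)$. The second contributes $q\,\mathbb Ee_k(-hR_2)+\mathcal O(q^2)$. Therefore
$$\mathbb Ee_k(\xi)=hq\,[\,g_1(k)-\tau'x+\mathcal O(q)\,].\tag{7}$$
For $x\le0$, the same formula holds with $(-x,-\xi,p,g_2)$ in place of $(x,\xi,q,g_1)$.

### B.1. Selection Over a Long Window

In this subsection the means are positive and distinct, but may be in either order.

**Lemma 8** *Let $\ell\in(0,\infty)$ and $\Gamma_2(\ell)>\Gamma_1(\ell)$. There is $\delta\in(0,1/2)$ such that the following holds for every fixed $\zeta\in(0,\delta]$. Let $\tau\to0$ and $\tau\log N\to\ell$. Run $N$ steps from $x_0\le(\ell-2\zeta)/\tau$, with temperatures in $[(1-\delta)\tau,(1+\delta)\tau]$. Then $\Pr[x_N\ge-M]\to0$ for every $M$, uniformly over the initial point and the temperatures.*

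**Proof** The arm with the smaller mean has $g_a(0)<0$, so $k_a>0$ on $[0,\infty)$ and $J_a(\ell)>0$. With (6), this gives $J_1(\ell)>\max\{J_2(\ell),0\}$. Choose $0<\omega<\min\{1,\ell/2\}$ such that
$$J_1(y)-\omega y\ \ge\ \max\{J_2(y)+\omega y,\,0\}+\omega\qquad\text{for }y\in[\ell-\omega,\ell].\tag{8}$$
Since $g_a'$ is bounded below on compact sets, there is $c_0>0$ such that, for $y\in[0,\ell]$,
$$g_1(k_1(y)-\omega/2)\le y-3c_0,\qquad g_2(k_2(y)+\omega/2)\ge y+3c_0\ \text{ if }k_2(y)<1.\tag{9}$$
Set $\delta:=\min\{\omega/2,c_0/\ell\}$ and $X:=(\ell-\zeta)/\tau$. It suffices to treat large $M\ge2$. We take $M$ so large that, for $|x|\ge M$, the remainder inside the brackets in (7) is at most $c_0$ in absolute value for all $k$ appearing in (9). Below, $\tau$ is small, and the constants $c,C>0$ do not depend on it.

*Step 1: A dominating chain.* Use temperature $\tau'=(1-\delta)\tau$ at $x\ge0$ and $\tau'=(1+\delta)\tau$ at $x<0$. The resulting maps are continuous and increasing, and lie above the maps for every allowed temperature. Write $\mathcal LF(x):=\mathbb EF(x+\xi)-F(x)$ for this increment. Define the capped chain
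$$z_{t+1}:=\min\{z_t+\xi,\ X\}.$$
It is time-homogeneous, and preserves order as in Lemma 6(b). Until it reaches $X$, it dominates any copy of $x_t$ started below it. Note that $|\tau'x-\tau x|\le c_0$ for $|x|\le X$.

For a start $z_0\le X$, let $N_0$ be the expected number of times $t<N$ with $|z_t|\le M$. Let $N_+$ be the expected number with $z_t>M$.

*Step 2: A test function for the positive side.* Put
$$U(s):=J_1(\tau s)/\tau-\omega s,\qquad F(x):=\int_0^{\max\{x,0\}}e^{U(s)}\,ds.$$
For $M<x\le X$, uniform continuity gives $U'\le k_1(\tau x)-\omega/2$ on $[x-2,x+2]$. By Lemma 7, (7) and (9),
$$\mathcal LF(x)\le-c_0hq\,e^{U(x)}\le-c\,e^{U(x)-x}\le-c\,e^{U(X)-X},\tag{10}$$
where the last step uses $U'\le1$. Also, $\mathcal LF\le C$ on $[-M,M]$, and $\mathcal LF=0$ below $-M$.

The function $U$ is convex, $U(0)=0$, and $U(X)\ge\omega/\tau$ by (8). Together with $U'\le1$, this gives
$$F(x)\le X e^{U(X)x/X}\quad(0\le x\le X),\qquad F(X)\ge e^{U(X)-1}.\tag{11}$$

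*Step 3: A test function for the negative side.* Let $\lambda\ge2$ be a constant chosen below. Let $V$ be continuous, with $V(w)=\lambda w$ for $w\le M+2$ and $V'(w)=k_2(\tau w)+\omega$ for $w>M+2$. Put
$$G(x):=\int_{-\infty}^{\min\{-x,X\}}e^{V(w)}\,dw.$$

For $-M\le x\le X$, we have $G(u)=e^{-\lambda u}/\lambda$ on $[x-2,x+2]$. By (4), $\mathbb E\xi\le2q$. A pull of arm 2 gives $\xi\le-hp(R_2-2\tau M)$, and $p$ is bounded below in this region. By Jensen's inequality, $\mathbb E[\min\{\xi,0\}^2]\ge cq$. Since $e^u\ge1+u+u_+^2/2$,
$$\mathbb Ee^{-\lambda\xi}-1\ge(c\lambda^2/2-2\lambda)\,q\ge q$$
for a large enough $\lambda$. Hence $\mathcal LG\ge0$ on $[-M,X]$, and $\mathcal LG\ge c$ on $[-M,M]$.

For $w=-x>M$, there are three cases.

- Suppose $w\le X-2$ and $k_2(\tau w)<1$. Then $V'\ge k_2(\tau w)+\omega/2$ on $[w-2,w+2]$. Lemma 7, (7) and (9) give $\mathcal LG\ge0$.
- Suppose $w>X+2$. Then $\mathcal LG=0$.
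- Otherwise, either $|w-X|\le2$, or $w<X$ and $V'\ge1$ on $[w,X]$. By (4), $|\mathcal LG|\le Ce^{V(w)-w}\le Ce^{V(X)-X}$.

On $[0,X]$, $V$ differs by $\mathcal O(1)$ from the convex function $J_2(\tau w)/\tau+\omega w$. Thus $V\le Y+C$ there, where
$$Y:=\max\{J_2(\tau X)/\tau+\omega X,\ 0\}\le U(X)-\omega/\tau$$
by (8). In particular, $0\le G\le CXe^Y$.

*Step 4: Occupation times.* Capping can only increase $G$. Summing its drift over $N$ steps gives
$$N_0\le C(X+Ne^{-X})\,e^Y=o(e^{U(X)}),\tag{12}$$
because $Ne^{-X}=e^{(\zeta+o(1))/\tau}$ and $\zeta\le\omega/2$. Capping can only decrease $F$. Summing its drift and using (10)–(12) gives
$$c\,e^{U(X)-X}N_+\le F(X)+CN_0\le CXe^{U(X)}.$$
Since $U(X)\le X$, we obtain $N_0+N_+\le CXe^X=o(N)$, uniformly in $z_0$.

*Step 5: The last iterate.* Start at $z_0=X$. Since $z_1\le X$, order preservation and the Markov property show that $\Pr_X[z_t\ge-M]$ is non-increasing in $t$. Thus, for every start $z\le X$,
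$$\Pr\nolimits_z[z_N\ge-M]\le\Pr\nolimits_X[z_N\ge-M]\le(N_0+N_+)/N\to0.$$

Finally, start at $z_0=(\ell-2\zeta)/\tau$, and let $\sigma$ be the first time that $z_t=X$. Optional stopping, (11) and (12) give
$$\Pr[\sigma\le N]\le\frac{F(z_0)+CN_0}{F(X)}\le CXe^{-\omega\zeta/(\ell\tau)}+o(1)\to0.$$
On $\{\sigma>N\}$, we have $x_N\le z_N$. This proves the lemma. ∎

### B.2. Proof of Theorem 1

(a) Lemma 6(c) gives $|x_t|\le\log(1+2t)$. So there is $c>0$ with $\tau_t|x_t|\le\Delta-c$ after some deterministic time. From then on, (4) and (5) give $\mathbb E\xi\ge chpq$ and $\mathbb E\xi^2\le4pq$. For $\lambda=ch/8$,
$$\mathbb Ee^{-\lambda\xi}\le1-\lambda\mathbb E\xi+\lambda^2\mathbb E\xi^2\le1-\lambda chpq/2.$$
By supermartingale convergence, $e^{-\lambda x_t}$ converges and $\sum_te^{-\lambda x_t}p_tq_t<\infty$ almost surely. The second fact excludes a finite limit for $x_t$, so $x_t\to+\infty$.

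(b) Relabel the arms so that arm 2 has the higher score. Consider time $T$, and put $\tau=\tau_T$.

If $\ell<\infty$, apply Lemma 8 from time $t_0=\lceil T^{1-3\zeta/\ell}\rceil$, with $N=T-t_0$. By Lemma 6(c), $|x_{t_0}|\le(\ell-2\zeta)/\tau$ for large $T$. For $t\in[t_0,T]$,
$$1-o(1)\le\tau_t/\tau\le(1-3\zeta/\ell)^{-1}+o(1).$$
This lies in the allowed range if $\zeta$ is small enough.

If $\ell=\infty$, apply Lemma 8 with $\ell=4$ to the last $N=\lceil e^{4/\tau}\rceil$ steps, recalling that $\Gamma_a(4)=\Gamma_a(\infty)$. For large $T$ we have $N\le T/2$, so these temperatures are $(1+o(1))\tau$. By Lemma 6(d), the window starts at $|x|\le2/\tau$.

In both cases, $x_T\to-\infty$ in probability.

(c) Use the same window of length $\lceil e^{4/\tau}\rceil$. The conclusion of Lemma 8 is uniform over all $T\ge N$. ∎

### B.3. Proof of Corollary 2

Let $d:=g_2-g_1$. With $z=hk$,
$$d(k)=\int_0^{r_2}e^{-zs}\,ds-\frac12\int_0^1e^{-zs}\,ds-\Delta.$$
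For $k\in(0,1]$ we have $z\le1$, and so
$$d(k)\ge\frac{(1-e^{-z/2})^2}{2z}-2\Delta\ge\frac{9z}{128}-2\Delta.$$
Also, $g_1>0$ on $[0,1]$, and $g_1(k)\le\Delta+\eta kr_2^2$ for all $k$. Since $\Delta\le\eta/40$ and $r_2\ge0.4875$,
$$\Gamma_2(\infty)-\Gamma_1(\infty)\ge\int_0^1d(k)\,dk-\int_{-\infty}^0g_1(k)_+\,dk\ge\frac{9\eta}{128}-2\Delta-\frac{\Delta^2}{2\eta r_2^2}>0.$$

The derivative of $d$ with respect to $z$ is $\frac12\big(\int_{r_2}^1-\int_0^{r_2}\big)se^{-zs}\,ds$. It is positive for $z\in[0,1]$, because $se^{-zs}$ increases on $[0,1]$ and $r_2<1/2$. Since $d(0)=-2\Delta$ and $\int_0^1d>0$, the function $d$ has exactly one zero $k_0\in(0,1)$.

Let $y_0:=g_1(k_0)=g_2(k_0)>0$. Comparing inverses shows that $k_1<k_2$ on $[0,y_0)$, that $k_1>k_2$ on $(y_0,g_2(1))$, and that $k_1=k_2=1$ afterwards. By (6), $(\Gamma_2-\Gamma_1)'=k_1-k_2$. So $\Gamma_2-\Gamma_1$ first decreases strictly from $0$, then increases strictly to a positive value, and then stays constant. It has a unique positive zero $\ell_\star$, and Theorem 1 applies. ∎

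### B.4. Proof of Theorem 3

For all $k$, the inequality $e^{-u}\ge1-u$ gives
$$g_a(k)/\eta\le(r_a-r_{\bar a})/\eta+km_{\bar a}.\tag{13}$$
For bounded $k$, the two sides differ by $\mathcal O(\eta)$, uniformly over reward distributions.

Take $\eta\to0$ and bandits with $\Gamma_2(\infty)\ge\Gamma_1(\infty)$ and $\Delta/\eta$ bounded away from zero. Since $\Gamma_1(\infty)>0$, we need $g_2(1)>0$. By (13), this forces $\Delta<\eta m_1$. Pass to a subsequence on which
$$\Delta/\eta\to d>0,\qquad r_1\to r,\qquad \sqrt{m_1}\to u,\qquad\sqrt{m_2}\to v.$$
From $m_1\le r_1$ and $m_2\ge r_2^2$, we get $d\le u^2\le r\le v$. Dominated convergence, using (13), gives
$$\frac{\Gamma_1(\infty)}\eta\to\frac{(v^2+d)^2}{2v^2},\qquad\frac{\Gamma_2(\infty)}\eta\to\frac{(u^2-d)^2}{2u^2}.$$
The second limit is at least the first exactly when $d\le uv(u-v)/(u+v)$. This bound increases with $u$ for $u>v$, and $u\le s:=\sqrt v$. Hence
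$$d\le\max_{0\le s\le1}\frac{s^3(1-s)}{1+s}=c_\star,$$
where the maximum is attained at $s=(\sqrt{10}-1)/3$.

Conversely, take this $s$ and any $d\in(0,c_\star)$. For $R_1\sim\mathrm{Bernoulli}(s^2)$ and $R_2\equiv s^2-d\eta$, the same limits give $\Gamma_2(\infty)>\Gamma_1(\infty)$ for all small $\eta$. ∎

## Appendix C. Exponential Step-Size Proofs

Put $n:=T/\log(T/\beta)$. Then $h_t=he^{-t/n}$ with $h\in[0.1,1]$, and $\sum_th_t\le n+1$. We call the iterations $t\le n/100$ *early*. In these iterations, $h_t\ge0.99h$.

Throughout, $T$ is large, $e^{|x_0|}\le3n$, and the constants $c,C>0$ are absolute. Lemma 6(c) gives
$$|x_t|\le\log n+2\le\log T.\tag{14}$$
We assume that $\Delta+\tau\log T\le\nu$, where $\nu$ is below a sufficiently small absolute constant.

Let $\chi(x)=7$ for $x\ge0$. For $x<0$, let $\chi(x)=5$ on $\mathsf{Risky}$ and $\chi(x)=9$ on $\mathsf{Sure}$. Define
$$\kappa:=1000(\Delta+\tau),\qquad U(x):=\frac{\chi(x)\tau x^2}{2h}-\kappa x,\qquad S(x):=\int_0^xe^{U(s)}\,ds.$$

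### C.1. Exit and Freezing

**Lemma 9** *On either instance:*

*(a) $S(x_t)$ is a supermartingale during the early iterations.*

*(b) From any point of $(-D,D)$, the probability of staying in this interval for $s$ further early iterations is at most $Ce^D/s$.*

*(c) Suppose $x_t\le-\log n+j$ at a stopping time $t\le T$. Then $\pi_T(1)\le1/(\nu n)$ with conditional probability at least $1-(j+4)/\log(1/\nu)$.*

**Proof** (a) On $[x-2,x+2]$, we have $U'\le k:=U'(x)+18\tau/h$, and $|k|=\mathcal O(\nu)$. Since $e_k(u)=u+\frac12ku^2(1+\mathcal O(\nu))$ for $|u|\le2$, equations (4) and (5) give
$$\mathbb Ee_k(\xi)=h_tpq\,[\Delta-\tau x+khv],\qquad v=\frac{h_t}{2h}\Big(qm_1+\frac p4\Big)+\mathcal O(\nu).$$
Here $m_1=1/2$ on $\mathsf{Risky}$ and $m_1=1/4$ on $\mathsf{Sure}$. For small $\nu$, we have $0.12\le v\le0.26$ everywhere, $\chi v\le1$ for $x\ge3$, and $\chi v\ge1$ for $x\le-3$. Hence $\tau x(\chi v-1)\le6\tau$ for all $x$ satisfying (14). The bracket equals
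$$\Delta+\tau x(\chi v-1)+18\tau v-\kappa hv\le\Delta+11\tau-12(\Delta+\tau)\le0.$$
Lemma 7 gives the claim.

(b) By Taylor's theorem, $\cosh(x+\xi)\ge\cosh x+\xi\sinh x+\frac12e^{-2}\xi^2\cosh x$. We have $|\mathbb E\xi|\le\nu pq$, $\mathbb E\xi^2\ge cpq$ and $pq\cosh x\ge1/4$. So the drift of $\cosh x_t$ is at least a positive constant. The stopped process is at most $\cosh(D+2)$. Optional stopping and Markov's inequality finish the proof.

(c) The process $Z:=x+\log n+2$ is non-negative by (14), and starts at most at $j+2$. While $Z<\log(1/\nu)$, we have $p\le1/(\nu n)$. By (4), the drift of $Z$ is then at most $h_tp\nu\le h_t/n$. These bounds sum to at most $2$. By optional stopping, $Z$ reaches $\log(1/\nu)$ with probability at most $(j+4)/\log(1/\nu)$. ∎

### C.2. Proof of Theorem 4

Let $D:=\log n-j$ for a constant $j$. Stop when $x_t$ leaves $(-D,D)$ or the early iterations end. By Lemma 9(a) and $x_0=0$, the probability of leaving through the top is at most $\rho/(1+\rho)$, where
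$$\rho:=|S(-D-2)|/S(D).$$

For $x\in[D/2,D]$, we have $0.49\log T\le x\le\log T$. The assumption on $\Delta$ then gives
$$U(x)-U(-x)\ge x(\tau x-2\kappa)\ge\tfrac1{10}\tau\log^2T-1.$$
On $[0,D+2]$, the function $x\mapsto U(-x)$ is increasing with slope at most $1$. Hence $|S(-D-2)|\le C\int_{D/2}^De^{U(-x)}\,dx$, and so
$$\rho\le C\exp(-\tfrac1{10}\tau\log^2T).$$
Lemma 9(b) and (c) now yield
$$\Pr\Big[\pi_T(1)\le\frac1{\nu n}\Big]\ge\frac1{1+\rho}-Ce^{-j}-\frac{j+4}{\log(1/\nu)}.\tag{15}$$

For the first claim, use $\rho\le C$. Choose $j$ large and then $\nu$ small, so that (15) is at least a positive constant. If $\tau\log T\le\nu/3$, then $\Delta+\tau\log T\le\nu$ and $1/(\nu n)\le T^{-1/2}$ for large $T$.

For the second claim, choose $j$ and $\nu$ so that the last two terms of (15) total at most $\delta/2$. Put $\ell=\nu/4$ and $\Delta=10^{-5}\ell$. As $\tau\to0$, we have $\tau\log T\to\ell$ and $\tau\log^2T\to\infty$, so $\rho\to0$. ∎

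### C.3. Proof of Theorem 5

Put $\nu:=2\Delta_0$, $j:=2\log\log T$ and $D:=\log n-j$. We bound from below the conditional probabilities of four successive events. The first three take fewer than $n/100$ iterations in total.

*Step 1: Reaching $x\le D-1$.* Consider the first $m:=\lfloor e^D\rfloor$ iterations. While $x>D-1$, a pull of arm 1 raises $x$ by at most $e^{1-D}$, so all such pulls raise it by at most $e$. A pull of arm 2 lowers $x$ by at least a constant. Since $x_0\le D+j+2$, it suffices to have $\mathcal O(j)$ pulls of arm 2.

By (14), the number of pulls of arm 2 stochastically dominates $\mathrm{Binomial}(m,c/n)$, whose mean is of order $e^{-j}$. This step therefore succeeds with probability at least $e^{-\mathcal O(j^2)}=T^{-o(1)}$.

*Step 2: Reaching $x\le-D$.* If this does not already hold, run until $x$ leaves $(-D,D)$, for at most $n/200$ iterations. On $[-D-2,D+2]$, we have $|U|\le(1000\Delta+o(1))\log T$. By Lemma 9(a), the probability of not leaving through the top is at least
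$$\frac{S(D)-S(D-1)}{S(D)-S(-D-2)}\ge T^{-2000\Delta-o(1)}.$$
Apply Lemma 9(b) to successive blocks of $\lceil2Ce^D\rceil$ iterations. The probability of not leaving at all is at most $2^{-c\log^2T}$, which is negligible.

*Step 3: Reaching $x\le-\log n+C$.* Require that the next $\lfloor n/500\rfloor$ pulls are all of arm 2. Each such pull has $\xi\le-cp$, so it raises $e^{-x}$ by at least a constant. After $i$ of them, $p\le1/(e^D+ci)$. The whole sequence has probability at least
$$\prod_{0\le i\le n/500}\Big(1-\frac1{e^D+ci}\Big)=e^{-\mathcal O(j)}=T^{-o(1)},$$
and it ends at $x\le-\log n+C$.

*Step 4: Staying there.* If $\Delta_0$ is small enough, Lemma 9(c) gives $\pi_T(1)=o(1)$ with conditional probability at least $1/2$.

Multiplying the four probabilities proves the first claim.

For the multi-stage algorithm, put $n_i:=T_i/\log T_i$. Since $n_i/n_{i-1}\to32$, the sum of $h_t$ over all earlier stages is at most $n_i$ for large $i$. By Lemma 6(c), stage $i$ starts with $e^{|x|}\le1+2n_i\le3n_i$. Moreover, $\tau_i\log T_i\to0$, and the total number of iterations through stage $i$ is $\Theta(T_i)$. The first claim, applied conditionally on the start of stage $i$, gives the second. ∎
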